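# A Short Proof of the Stability Bound for Stationary Mixing Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformly stable algorithms generalize with high probability even when the training examples are weakly dependent. The bound of Fu, Lei, Cao, Tian and Tao (2023) for $\psi$-mixing data is derived from two moment inequalities, a decomposition that deletes a window around every example, and an auxiliary two-sided mixing coefficient. We give a short proof of this bound, constants included, which imports only two standard martingale inequalities. Dependence is handled by a single observation: for Lipschitz functions, a $\varphi$-mixing sequence can be cut into a few independent pieces without losing exponential tails. The argument needs only $\varphi$-mixing, has no window parameter, and saves a factor of $\log n$.

## 1 Introduction

The generalization gap of a learning algorithm is the difference between the population risk $F$ and the empirical risk $F_S$ of its output $\mathbf w_S$. For independent examples, uniform stability controls this gap with high probability (Bousquet & Elisseeff, 2002; Feldman & Vondrák, 2019; Bousquet et al., 2020). For time series one assumes instead that the data are mixing, so that distant observations are nearly independent.

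The main result of Fu et al. (2023, Theorem 5) concerns a $\beta$-uniformly stable algorithm, a loss in $[0,M]$, and $n$ consecutive terms of a stationary $\psi$-mixing sequence. Throughout, we write
$$\Delta_m=1+2\sum_{j=1}^m\varphi(j),\qquad k=\lceil\log_2n\rceil,\qquad L=\log(e/\delta),\quad\delta\in(0,1).$$
Their theorem states that for every $b\in\{0,\dots,n\}$, with probability at least $1-\delta$,
$$|F(\mathbf w_S)-F_S(\mathbf w_S)|\le 2(3b+1)\beta+M\big(\varphi(b)+\varphi'(b)\big)+3eM\Delta_n\sqrt{\frac{2L}{n}}+\frac{2^{k+1}e\beta L}{n}\sum_{l=0}^{k-1}(9+l)\Delta_{2^l}^2.\tag{1.1}$$
Here $\varphi'(b)$ is the largest change, in total variation, of the law of one observation caused by conditioning on those at distance at least $b$ on either side.

Their proof first turns the gap into a sum of conditionally centered variables, which requires deleted windows, conditional resampling and $\varphi'$. It then bounds that sum by a moment inequality, which rests on a second moment inequality obtained by truncation. This paper shows that none of these constructions is needed. Our contributions are as follows.

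1. We prove a cutting inequality that compares a Lipschitz function of a $\varphi$-mixing sequence with the same function of independent blocks.

2. We deduce (1.1) from one estimate for two adjacent blocks and the halving argument known from the independent case.

3. The same proof gives the stronger bound $O\big(M\Delta_n\sqrt{L/n}+\beta\Delta_n^2L\log n\big)$. This answers the question of Fu et al. (2023, Section 6) whether $\varphi'$ can be replaced by $\varphi$.

The meaning of $F$ needs care. We prove (1.1) for the stationary risk, and for the conditional risk at a test point at least $b$ steps after the sample. Fu et al. also describe the test point as the immediate successor of the sample. For the conditional risk at that point, (1.1) is false in general (Example 1). It becomes true when $\varphi(b)$ is replaced by $\varphi(1)$, and we prove this version too.

Section 2 reviews related work. Section 3 states the probabilistic tools, Section 4 the generalization bounds, and Section 5 an application. Section 6 concludes, and the proofs are in Sections A–D.

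## 2 Related Work

**Algorithmic stability.** The bound of Bousquet & Elisseeff (2002) contains a term $\sqrt n\beta$. Feldman & Vondrák (2019) replaced $\sqrt n$ by logarithms by splitting the sample recursively, and Bousquet et al. (2020) recast this as a dyadic telescoping sum. Our halving step is theirs, as is the one in Fu et al. (2023). Nguyen-Cung & Nguyen (2026a,b) removed the last factor of $\log n$, first by counting fixed points of a random map and then by a weak-type estimate. Dewasurendra (2026) gave a matching lower bound. For independent data these upper bounds are sharper than ours, but their proofs use the product structure of the sample.

**Learning with dependent data.** Yu (1994) compares a mixing sequence with independent blocks, at the price of adding mixing coefficients to the failure probability. Mohri & Rostamizadeh (2010) combined this comparison with the concentration inequality of Kontorovich & Ramanan (2008) and obtained stability bounds that retain the term $\sqrt n\beta$. To our knowledge, the argument of Fu et al. (2023) is the only earlier one for (1.1).

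## 3 Inequalities for $\varphi$-Mixing Sequences

Let $(z_t)_{t\in\mathbb Z}$ be a stationary sequence with marginal law $\mu$ on a standard Borel space $\mathcal Z$. Put $S=(z_1,\dots,z_n)$ and $\mathcal F_t=\sigma(z_1,\dots,z_t)$.

**Definition 1** ($\varphi$-Mixing Coefficients). We let $\varphi(j)$ be the supremum of $|\Pr(A\mid B)-\Pr(A)|$ over $A\in\sigma(z_t:t\ge j)$ and $B\in\sigma(z_t:t\le0)$ with $\Pr(B)>0$. We write $\Gamma_m=\sum_{j=1}^m\varphi(j)$, so that $\Delta_m=1+2\Gamma_m$.

A bounded Borel function $\Psi$ on $\mathcal Z^n$ is *$c$-Lipschitz* if changing one coordinate changes its value by at most $c$. Let $S'$ be an independent copy of $S$. For $I\subseteq[n]$ define
$$(T_I\Psi)(x)=\mathbb E\,\Psi(x_{[n]\setminus I},S'_I),\qquad T_{>t}=T_{\{t+1,\dots,n\}}.$$
Unlike conditional expectations, these operators preserve Lipschitz constants. For a $c$-Lipschitz $\Psi$ we also have
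$$|T_{>t}\Psi-T_{>t-1}\Psi|\le c.\tag{3.1}$$

To *cut* $S$ at given places is to split it there into consecutive pieces and make the pieces independent, keeping the law of each.

We use two standard facts about martingales. Doob's maximal inequality says that a positive martingale $(N_t)$ with filtration $(\mathcal G_t)$ satisfies $\Pr(\max_{u>t}N_u>e^sN_t\mid\mathcal G_t)\le e^{-s}$. Integrating over $s\ge0$ gives
$$\mathbb E\big[\log\max_{u>t}N_u\mid\mathcal G_t\big]\le\log N_t+1.\tag{3.2}$$
Martingale differences $D_j$ satisfy (Rio, 2009)
$$\Big\|\sum_jD_j\Big\|_p^2\le(p-1)\sum_j\|D_j\|_p^2,\qquad p\ge2.\tag{3.3}$$

Our first lemma is essentially known (Rio, 2000; Kontorovich & Ramanan, 2008). Section A gives a direct proof. By stationarity, it applies to any block of consecutive observations in place of $S$.

**Lemma 1.** *Outside one null set, every $c$-Lipschitz $\Psi$ satisfies*
$$\big|\mathbb E[\Psi(S)\mid\mathcal F_t]-T_{>t}\Psi(S)\big|\le c\Gamma_{n-t},\tag{3.4}$$
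$$\big|\mathbb E[\Psi(S)\mid\mathcal F_t]-\mathbb E[\Psi(S)\mid\mathcal F_{t-1}]\big|\le c\Delta_n.\tag{3.5}$$
*Consequently, cutting $S$ after position $t$ changes the mean of $\Psi$ by at most $c\Gamma_{n-t}$, and*
$$\|\Psi(S)-\mathbb E\Psi(S)\|_p\le c\Delta_n\sqrt{(p-1)n},\qquad p\ge2.\tag{3.6}$$

The next result, proved in Section B, extends the statement about cutting from means to tails. We measure tails by expectations conditioned on an event $\mathcal E$, since such bounds add without a union bound.

**Theorem 2** (Cutting Inequality). *Let $\widetilde S$ be obtained by cutting $S$ at no more than three places. If $\Phi$ is $c$-Lipschitz, $\sigma>0$ and $\Pr(\mathcal E)\ge\delta$, then*
$$\mathbb E[\Phi(S)\mid\mathcal E]\le\sigma\log\mathbb E\,e^{\Phi(\widetilde S)/\sigma}+\Big(\sigma+\frac52c\Delta_n\Big)L.$$

**Remark 1.** The proof combines two classical ideas. The logarithm of a maximal function has bounded mean oscillation (Coifman & Rochberg, 1980), and a stopping time turns bounded mean oscillation into an exponential tail (John & Nirenberg, 1961; Garsia, 1973). We build a Lipschitz substitute for that logarithm, by a recursion resembling the running-supremum representation of Bank & El Karoui (2004). Inequality (3.4) then carries it from $\widetilde S$ to $S$.

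## 4 Stability and Generalization

An algorithm maps $x\in\mathcal Z^n$ to a model $\mathbf w_x$. We assume that $0\le f(\mathbf w;z)\le M$ and that $(x,z)\mapsto f(\mathbf w_x;z)$ is Borel. For a randomized algorithm we condition on its independent seed. The two risks are
$$F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i),\qquad F(\mathbf w)=\int f(\mathbf w;z)\,\mu(dz).$$

**Definition 2** (Uniform Stability). The algorithm is *$\beta$-uniformly stable* if $x\mapsto f(\mathbf w_x;z)$ is $\beta$-Lipschitz for every $z$.

Fix such an algorithm and put
$$h(x;z)=f(\mathbf w_x;z)-F(\mathbf w_x),\qquad h_I(\cdot\,;z)=T_Ih(\cdot\,;z).$$
Thus $h_I$ is the centered loss after the training examples in $I$ have been averaged out. For disjoint intervals $I,J\subseteq[n]$, define
$$\Phi_{I,J}(x)=\sum_{i\in I}\big(h_I(x;x_i)-h_{I\cup J}(x;x_i)\big).$$
This measures how training on $J$ affects the losses on $I$. The next two results are proved in Section C.

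**Lemma 3.** *Let $I,J$ be adjacent intervals, in either order, each of length at most $m$. If $\Pr(\mathcal E)\ge\delta$, then*
$$\mathbb E\big[|\Phi_{I,J}(S)|\mid\mathcal E\big]\le m\beta L\,(20\Delta_m^2+10\Delta_n).$$

**Theorem 4** (Stability Bound under $\varphi$-Mixing). *For a $\beta$-uniformly stable algorithm and a stationary sample $S$, with probability at least $1-\delta$,*
$$|F(\mathbf w_S)-F_S(\mathbf w_S)|\le2\beta+M\Delta_n\sqrt{\frac{2eL}{n}}+\frac{2^k\beta L}{n}\sum_{l=0}^{k-1}\big(20\Delta_{2^l}^2+10\Delta_n\big).\tag{4.1}$$

The last term is at most $60k\beta\Delta_n^2L$. A comparison of constants in Section D gives the theorem of Fu et al.

**Corollary 5.** *Under the same assumptions, (1.1) holds with probability at least $1-\delta$ for every $b\in\{0,\dots,n\}$. If $F(\mathbf w_S)$ is replaced by $\mathbb E[f(\mathbf w_S;z_{n+q})\mid S]$ with $q\ge1$, then (4.1) holds with the extra term $M\varphi(q)$. In that case (1.1) holds with $\varphi(q)$ in place of $\varphi(b)$, and so holds as written when $q\ge b$.*

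**Example 1** (The term $M\varphi(1)$ is necessary when $q=1$). Take the stationary Markov chain on $\{0,1\}$ that keeps its state with probability $3/4$. It is $\psi$-mixing, with $\varphi(b)=2^{-b-1}$ for $b\ge1$ and $\varphi'(b)\to0$. Let $f(\mathbf w;z)=z$, so that $M=1$ and $\beta=0$. With $b=n$, the right side of (1.1) tends to zero. However, $\mathbb E[z_{n+1}\mid S]\in\{1/4,3/4\}$ and $F_S\to1/2$, so the absolute gap tends to $1/4=M\varphi(1)$.

**Remark 2.** Fu et al. (2023, Section B) apply concentration to a block while conditioning on later observations, and they keep the unconditional coefficients $\varphi(j)$. Mixing alone does not justify this step. For example, let $z_t=(\xi_t,\eta_t)$ with independent uniform signs $\xi_t$. Let $\eta_t$ be the indicator that $\xi_{t-m}=\dots=\xi_{t-1}$, multiplied by an independent Bernoulli$(\varepsilon)$ variable. Then $\Delta_n\le1+2m^2\varepsilon$. Yet given $\eta_t=1$, those $m$ signs sum to $\pm m$ with equal probabilities. Our proof conditions on later observations only after cutting has made them independent of the block.

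## 5 Applications

Since Theorem 4 has no window parameter, applying it requires no tuning. We illustrate this with regularization in a Hilbert space,
$$\mathbf w_{S,\lambda}=\arg\min_{\mathbf w}\big\{F_S(\mathbf w)+\lambda\|\mathbf w\|^2\big\}.$$

**Corollary 6.** *Let $f(\cdot\,;z)$ be convex and $G$-Lipschitz in norm on a closed convex parameter set, with values in $[0,M]$. Let $\mathbf w^*$ minimize $F$, let $n\ge2$, and take $\lambda=n^{-1/2}$. With probability at least $1-2\delta$,*
$$F(\mathbf w_{S,\lambda})-F(\mathbf w^*)=O\Big(\frac{M\Delta_n\sqrt L+G^2\Delta_n^2L\log n+\|\mathbf w^*\|^2}{\sqrt n}\Big).$$

**Remark 3.** The rate is $\widetilde O(n^{-1/2})$ whenever $\sum_j\varphi(j)<\infty$. For algebraic mixing of degree $r>1$, Fu et al. (2023, Remark 6) obtain $\widetilde O(n^{-r/(2r+2)})$.

## 6 Conclusions

The stability bound for mixing data follows from the halving argument for independent data once adjacent blocks can be cut apart. This removes the deleted windows, the truncation and the coefficients $\varphi'$ and $\psi$. We do not know whether the remaining factor of $\log n$ can be removed under $\varphi$-mixing, as it can for independent data.

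## A Proof of Lemma 1

We compute conditional expectations with fixed regular conditional distributions. By Definition 1, for almost every $(z_1,\dots,z_t)$, the conditional and unconditional laws of $(z_{t+j},\dots,z_n)$ are within $\varphi(j)$ in total variation.

Freeze the first $t$ coordinates at such a value. Put $\Psi_0=\Psi$, and let $\Psi_j$ be the infimum of $\Psi$ over the coordinates $t+1,\dots,t+j$. These infima are universally measurable, $\Psi_{n-t}$ is constant, and
$$\Psi=\Psi_{n-t}+\sum_{j=1}^{n-t}(\Psi_{j-1}-\Psi_j).$$
The $j$th summand lies in $[0,c]$ and depends only on the coordinates from $t+j$ on. Its conditional and unconditional means therefore differ by at most $c\varphi(j)$. Summing over $j$ gives (3.4), and integrating (3.4) gives the statement about cutting.

Applying (3.4) at $t$ and $t-1$ together with (3.1) gives (3.5). Then (3.3) gives (3.6). $\square$

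## B Proof of Theorem 2

Let $(\widetilde{\mathcal F}_t)$ be the filtration of $\widetilde S$. Every $c$-Lipschitz $\Psi$ satisfies
$$\big|\mathbb E[\Psi(\widetilde S)\mid\widetilde{\mathcal F}_t]-T_{>t}\Psi(\widetilde S)\big|\le4c\Gamma_n.\tag{B.1}$$
Indeed, the conditioning affects the future only within the piece containing $t+1$. By Lemma 1, removing this effect costs at most $c\Gamma_n$, and so does undoing each of the at most three cuts.

Define functions on $\mathcal Z^n$ by backward recursion:
$$V_n=\Phi,\qquad V_t=T_{>t}\Big(\max_{u>t}V_u\Big)-\sigma-4c\Gamma_n\quad(0\le t<n).$$
Each $V_t$ is $c$-Lipschitz and depends only on the first $t$ coordinates. In particular, $V_0$ is a constant.

**Along $\widetilde S$.** Let $N_t=\mathbb E[e^{\Phi(\widetilde S)/\sigma}\mid\widetilde{\mathcal F}_t]$. We claim that $V_t(\widetilde S)\le\sigma\log N_t$ almost surely. Equality holds at $t=n$. If the claim holds at all times after $t$, then (B.1) and (3.2) give
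$$V_t(\widetilde S)\le\mathbb E\big[\max_{u>t}V_u(\widetilde S)\mid\widetilde{\mathcal F}_t\big]-\sigma\le\sigma\,\mathbb E\big[\log\max_{u>t}N_u\mid\widetilde{\mathcal F}_t\big]-\sigma\le\sigma\log N_t.$$
Hence $V_0\le\sigma\log\mathbb E\,e^{\Phi(\widetilde S)/\sigma}$.

**Along $S$.** Put $K=\sigma+c(1+5\Gamma_n)\le\sigma+\frac52c\Delta_n$. By (3.4), (3.1) and the definition of $V_{t-1}$,
$$\mathbb E\big[\max_{u\ge t}V_u(S)\mid\mathcal F_t\big]\le V_{t-1}(S)+K\qquad(1\le t\le n).\tag{B.2}$$
Let $A=\max_{0\le u\le n}V_u(S)$ and $g(s)=\mathbb E(A-s)_+$. For $s\ge V_0$, let $\tau$ be the first $t$ with $V_t(S)>s$. The events $\{\tau=t\}\in\mathcal F_t$, $1\le t\le n$, partition $\{A>s\}$. On $\{\tau=t\}$ we have $A=\max_{u\ge t}V_u(S)$ and $V_{t-1}(S)\le s$. Thus (B.2) yields
$$g(s)\le K\Pr(A>s).$$
The function $g$ is absolutely continuous, with $g'(s)=-\Pr(A>s)$ almost everywhere. So $g(V_0)\le K$ and $g'\le-g/K$, which give $g(s)\le Ke^{-(s-V_0)/K}$.

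Take $s=V_0+K\log(1/\delta)$. Since $\Phi(S)\le A\le s+(A-s)_+$,
$$\mathbb E[\Phi(S)\mid\mathcal E]\le s+g(s)/\delta\le V_0+KL.\qquad\square$$

## C Proof of Theorem 4

The function $h(x;\cdot)$ has $\mu$-mean zero. The functions $h(\cdot\,;z)$ and $h(\cdot\,;z)-h(\cdot\,;z')$ are both $2\beta$-Lipschitz, the second because $F$ cancels. Every $h_I$ inherits these properties.

*Proof of Lemma 3.* We may assume $\beta>0$, since otherwise $\Phi_{I,J}=0$.

First, $\Phi_{I,J}$ is $4m\beta$-Lipschitz. Changing a coordinate outside $I$ moves each summand by at most $4\beta$. Changing a coordinate in $I$ affects only one summand, and every summand is bounded by $2m\beta$ in absolute value.

Next, cut $S$ at the ends of $I$ and $J$ to obtain $\widetilde S$. This takes at most three cuts. Condition on the coordinates outside $I\cup J$. The blocks $X=\widetilde S_I$ and $Y=\widetilde S_J$ remain independent and keep their stationary laws, and $h_I(\widetilde S;z)$ is a function of $Y$ and $z$ alone. Expand it into Doob martingale differences along $Y$:
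$$h_I(\widetilde S;z)-h_{I\cup J}(\widetilde S;z)=r(z)+\sum_{j=1}^{|J|}d_j(z),\qquad r(z)=\mathbb E_Yh_I(\widetilde S;z)-h_{I\cup J}(\widetilde S;z).$$
The two terms of $r(z)$ average $h$ over the block $I\cup J$ with and without a cut between $I$ and $J$. Hence $|r(z)|\le2\beta\Gamma_m\le\beta\Delta_m$ by Lemma 1. By linearity and (3.5),
$$\int d_j\,d\mu=0,\qquad|d_j(z)-d_j(z')|\le2\beta\Delta_m\quad\text{for all }z,z'.$$

Put $D_j=\sum_{i\in I}d_j(X_i)$. Given $Y$, this is a centered $2\beta\Delta_m$-Lipschitz function of $X$, so (3.6) gives $\|D_j\|_p\le2\beta\Delta_m^2\sqrt{(p-1)m}$. The $D_j$ are also martingale differences for the filtration generated by $X$ and the first $j$ coordinates of $Y$. With $a=2m\beta\Delta_m^2$, inequality (3.3) therefore gives
$$\|\Phi_{I,J}(\widetilde S)\|_p\le m\beta\Delta_m+(p-1)a\le pa\qquad(p\ge2).$$
This is uniform in the outside coordinates, so it holds unconditionally.

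It follows that $\mathbb E|\Phi_{I,J}(\widetilde S)|^p/p!\le(ea)^p$ for every integer $p\ge0$, where for $p=1$ we use the $L_2$ bound. Thus
$$\mathbb E\exp\big(|\Phi_{I,J}(\widetilde S)|/(5a)\big)\le\sum_{p\ge0}(e/5)^p<e.$$
Apply Theorem 2 to $|\Phi_{I,J}|$ with $\sigma=5a$ and $c=4m\beta$. Since $L\ge1$,
$$\mathbb E\big[|\Phi_{I,J}(S)|\mid\mathcal E\big]\le5a+(5a+10m\beta\Delta_n)L\le m\beta L\,(20\Delta_m^2+10\Delta_n).\qquad\square$$

*Proof of Theorem 4.* Let $\mathcal E$ be the event that (4.1) fails, and suppose that $\Pr(\mathcal E)\ge\delta$. For an interval $I$ put $R_I=\sum_{i\in I}\big(h(S;z_i)-h_I(S;z_i)\big)$. Then $|R_{\{i\}}|\le2\beta$, and adjacent intervals satisfy
$$R_{I\cup J}=R_I+R_J+\Phi_{I,J}(S)+\Phi_{J,I}(S).$$
Lemma 3 and induction on $l$ show that, whenever $|I|\le2^l$,
$$\mathbb E\big[|R_I|\mid\mathcal E\big]\le2\beta|I|+2^l\beta L\sum_{j=0}^{l-1}\big(20\Delta_{2^j}^2+10\Delta_n\big).\tag{C.1}$$

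Now $n\big(F_S(\mathbf w_S)-F(\mathbf w_S)\big)=R_{[n]}+U$, where $U=\sum_ih_{[n]}(S;z_i)$. Since $h_{[n]}$ does not depend on its first argument, $U$ is a centered $M$-Lipschitz function of $S$. Hölder's inequality and (3.6) with $p=2L$ give
$$\mathbb E\big[|U|\mid\mathcal E\big]\le\delta^{-1/p}\|U\|_p\le M\Delta_n\sqrt{2enL}.$$
Add (C.1) with $I=[n]$ and $l=k$, and divide by $n$. The mean of the left side of (4.1) on $\mathcal E$ is then at most the right side, which contradicts the definition of $\mathcal E$. $\square$

## D Proofs of the Corollaries

*Proof of Corollary 5.* If $n\le2$, the third term of (1.1) exceeds $M$, so (1.1) is trivial. Let $k\ge2$. The first two terms of (4.1) are at most the first and third terms of (1.1). To compare the last terms, put $Q=\sum_{l<k}\Delta_{2^l}^2$. Since $\varphi$ is nonincreasing, $\Delta_n\le2\Delta_{2^{k-1}}$, and so
$$Q\ge k-1+\Delta_n^2/4\ge\Delta_n\sqrt{k-1}\ge\Delta_n\sqrt{k/2}.$$
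Both $9+l$ and $\Delta_{2^l}^2$ are nondecreasing in $l$. Chebyshev's sum inequality, with $17e>46$ and $26+ek\ge16\sqrt k$, gives
$$2e\sum_{l<k}(9+l)\Delta_{2^l}^2\ge e(17+k)Q\ge20Q+16\sqrt k\,Q\ge20Q+10k\Delta_n.$$
Thus (4.1) implies (1.1), even without the term $M(\varphi(b)+\varphi'(b))$.

Finally, the law of $z_{n+q}$ given $S$ is almost surely within $\varphi(q)$ of $\mu$ in total variation. The conditional risk therefore differs from $F(\mathbf w_S)$ by at most $M\varphi(q)$, which proves the remaining claims. $\square$

*Proof of Corollary 6.* The algorithm is $G^2/(\lambda n)$-uniformly stable (Bousquet & Elisseeff, 2002). By the definition of $\mathbf w_{S,\lambda}$,
$$F(\mathbf w_{S,\lambda})-F(\mathbf w^*)\le(F-F_S)(\mathbf w_{S,\lambda})+(F_S-F)(\mathbf w^*)+\lambda\|\mathbf w^*\|^2.$$
Apply Theorem 4 to this algorithm and to the constant algorithm with output $\mathbf w^*$. $\square$
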